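# Choking in State-constrained Optimal Control of the Navier-Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of imposing a pointwise velocity bound $y\in bK$ on a stationary plane Navier-Stokes flow as $b$ decreases to the value $b_c$ at which the prescribed flux no longer passes the narrowest cross-section. The domain is smooth and simply connected, the smooth boundary velocity lies strictly inside the constraint set, the control acts on the whole domain, and the viscosity is fixed but arbitrary. We find the leading term of the optimal cost, including its constant, in two situations. The first is a bound on one component, with critical cross-sections in one family transversal to the boundary. The second is a bounded convex set $K$ with a single nondegenerate critical cross-section, in whose direction the support function is smooth. The cost grows like $(b-b_c)^{-3}$ in a straight throat and like $(b-b_c)^{-5/2}$ in a nondegenerate one. Every nearly optimal control is asymptotic to an explicit tangential force in two wall layers, the force that sustains Pohlhausen's quartic profile. For bounded $K$ and these power laws we also obtain the growth of the Lagrange multiplier.

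*Mathematics Subject Classifications:* 35Q30, 49J20, 49K40, 76D55.

*Keywords:* Optimal control, Navier-Stokes equations, state constraints, loss of feasibility, boundary layers.

## 1. Introduction

This article is concerned with the family of state-constrained problems

$$
\begin{cases}
\min\ J(y,u)=\frac12\int_\Omega|y-z_d|^2\,dx+\frac\alpha2\int_\Omega|u|^2\,dx\\
\text{subject to}\\
-\nu\Delta y+(y\cdot\nabla)y+\nabla p=u,\quad \operatorname{div}y=0\quad\text{in }\Omega,\\
y=g\ \text{ on }\Gamma,\qquad y(x)\in bK\ \text{ for all }x\in\bar\Omega,
\end{cases}\tag{$\mathcal P_b$}
$$

where $\Omega\subset\mathbb R^2$, the set $K\subset\mathbb R^2$ is closed and convex, and $b>0$. We denote the infimum by $\mathcal V(b)$, with $\mathcal V(b)=\infty$ if there is no feasible pair.

For box constraints, de los Reyes and Kunisch [2] derived an optimality system and analyzed a semi-smooth Newton method for its Moreau-Yosida regularization. In their second experiment, the horizontal velocity in a narrowing channel is capped 7.5% below its uncontrolled maximum. It is natural to ask how far such a cap can be lowered, and at what price. Incompressibility gives a limit $b_c$, since the cap cannot fall below the mean velocity in the narrowest section. Before this limit is reached, the no-slip condition forces the flow to develop ever thinner wall layers. We call the limit $b\downarrow b_c$ *choking*.

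The theory of [2] has been extended to three dimensions [1] and to boundary control [3]. Error estimates are available for state-constrained transient Stokes flow [7] and for the Moreau-Yosida path [6]. These works treat a fixed constraint set, and their multiplier bounds rest on Slater-type conditions, which degenerate at $b_c$. The obstruction itself is the minimal cut of Strang's continuous max-flow problem [10], which involves neither viscosity nor control. Known limits on the performance of channel flow control, such as [5], concern the net power. We are not aware of earlier results on the behavior of $\mathcal V$ near $b_c$.

We determine this behavior for the nonlinear problem, without any restriction on the Reynolds number. Suppose, for instance, that the flux $Q$ passes between no-slip walls $x_2=h_\pm(x_1)$ with gap $h=h_+-h_-$, and that the constraint is $y_1\le b$. If the data are smooth, $g_1<b_c=Q/\min h$, and all other vertical sections have mean velocity below $b_c$, then

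$$
\mathcal V(b)\sim\frac{\alpha\nu^2}{2}\Big(\frac65\Big)^4b_c^5\int\frac{(1+h_-'(t)^2)^3}{(b\,h(t)-Q)^3}\,dt\qquad\text{as }b\downarrow b_c. \tag{1}
$$

For a speed limit, or at a vertex of a box, the relevant cross-sections need not be parallel. At a single nondegenerate throat the constant is then obtained by maximizing over the pairings of the two walls.

The lower bound uses test functions concentrated in wall layers, in the spirit of the background method [4]. The upper bound combines McShane's extension [8] with the profile $2s-2s^3+s^4$. Pohlhausen [9] introduced this profile as an approximation of laminar boundary layers. Here it is asymptotically optimal.

The article is organized as follows. Section 2 fixes the setting and introduces the throat integral. In Sect. 3, we prove a lower bound for all feasible controls. Matching upper bounds, and the asymptotics of controls and multipliers, are obtained in Sect. 4. In Sect. 5, the constants are evaluated in examples.

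## 2. Problem Statement and Throat Integral

Let $\Omega\subset\mathbb R^2$ be bounded and simply connected, with $C^\infty$ boundary $\Gamma$ and inner unit normal $n$. We fix $\nu,\alpha>0$, $z_d\in\mathbf L^2(\Omega)$ and a smooth $g$ with $\int_\Gamma g\cdot n=0$. The set $K\neq\mathbb R^2$ is closed and convex, with $0\in\operatorname{int}K$. Feasible pairs belong to $\mathbf H^2(\Omega)\times\mathbf L^2(\Omega)$. The $L^2$ norm and inner product carry no subscript.

Put $z^\perp=(z_2,-z_1)$ and choose $\Psi\in C^\infty(\bar\Omega)$ with $(\nabla\Psi)^\perp=g$ on $\Gamma$. Every state has the form $y=(\nabla\psi)^\perp$ with $\psi\in H^3(\Omega)$ and $\psi-\Psi\in H_0^2(\Omega)$. Let

$$
K'=\{\xi:\xi^\perp\in K\},\qquad H(z)=\sup_{\xi\in K'}\xi\cdot z .
$$

The state constraint reads $\nabla\psi\in bK'$, and it implies

$$
\psi(x')-\psi(x)\le bH(x'-x)\qquad\text{whenever }[x,x']\subset\bar\Omega. \tag{2}
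$$

Conversely, every $\psi\in H^3(\Omega)$ with $\psi-\Psi\in H^2_0(\Omega)$ and $\nabla\psi\in bK'$ gives a feasible pair, with $p=0$ and $u=-\nu\Delta y+(y\cdot\nabla)y$. We call such a $\psi$ *admissible*. A *chord* is an open segment in $\Omega$ with both end points on $\Gamma$.

**Assumption 2.1:** There are a number $b_c>0$, a compact interval $T$ and smooth embeddings $x_\pm:T\to\Gamma$ with disjoint images, such that the following conditions hold.

(i) The segment from $x_-(t)$ to $x_+(t)$ is a chord, transversal to $\Gamma$ at both ends. If $e(t)$ is its unit direction, then $t\mapsto H(e(t))$ is finite and smooth.

(ii) The *slack*
$$
\sigma(t)=bH(x_+-x_-)-\Psi(x_+)+\Psi(x_-)
$$
is nonnegative for $b=b_c$. Its zero set $Z$ for $b=b_c$ is nonempty and lies in the interior of $T$.

(iii) $g(x)\in\operatorname{int}(b_cK)$ for all $x\in\Gamma$.

From now on $b>b_c$ is close to $b_c$. The symbols $o(1)$ and $\sim$ refer to $b\downarrow b_c$, and constants are independent of $b$ and of the feasible pair. On $T$ we define

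$$
\theta_\pm=|e\cdot n(x_\pm)|,\qquad a_\pm=bH(e)-e\cdot\nabla\Psi(x_\pm),\qquad A_\pm=\Big(\frac{a_\pm}{\theta_\pm}\Big)^5|x_\pm'|,
$$

$$
B=\big(A_-^{1/4}+A_+^{1/4}\big)^4,\qquad \beta_\pm=(A_\pm/B)^{1/4},\qquad \delta_\pm=\frac{10\,\beta_\pm\sigma}{3\,a_\pm}.
$$

By (i) and (iii), $\theta_\pm$ and $a_\pm$ are bounded away from zero. Hence $\delta_\pm$ is comparable to $\sigma$. The *throat integral* is

$$
I(b)=\Big(\frac35\Big)^4\int_T\frac{B(t)}{\sigma(t)^3}\,dt. \tag{3}
$$

Since $\beta_-+\beta_+=1$, we have

$$
A_\pm(a_\pm\delta_\pm)^{-4}=\Big(\frac3{10}\Big)^4\frac{B}{\sigma^4},\qquad
\frac{24}5\sum_\pm A_\pm(a_\pm\delta_\pm)^{-3}=\Big(\frac35\Big)^4\frac B{\sigma^3}. \tag{4}
$$

Near the two walls we use the coordinates

$$
X_\pm(t,r)=x_\pm(t)\mp r\,e(t),\qquad t\in T,\quad 0\le r\le r_0 .
$$

We take $r_0$ less than half the length of every chord of the family, and so small that $X_\pm$ are diffeomorphisms with disjoint images. Up to factors $1+O(r)$,

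$$
|\nabla r|=\theta_\pm^{-1},\qquad dx=\theta_\pm|x_\pm'|\,dt\,dr. \tag{5}
$$

The index $\pm$ is dropped when only one wall is involved.

**Lemma 2.2:** *(a) We have $I(b)\ge c(b-b_c)^{-5/2}$ and $\int_T\sigma^{-j}dt\le CI^{5/6}$ for $0\le j\le5/2$. The contribution to (3) from outside a fixed neighborhood of $Z$ is bounded.*

*(b) Let $\delta>0$ and $c$ be functions of $t$ on an open set, bounded together with their derivatives uniformly in $b$. Let $P\in C^k[0,R]$. Locally uniformly in $t$, and for $r\le\min(R\delta,r_0)$,*

$$
\nabla^k\big(c\,\delta^mP(r/\delta)\big)=c\,\delta^{m-k}P^{(k)}(r/\delta)\,(\nabla r)^{\otimes k}+O(\delta^{m-k+1/2}). \tag{6}
$$

*Proof:* For $t_0\in Z$ we have $\sigma(t)\le C(b-b_c+|t-t_0|^2)$, which gives the lower bound for $I$. The second estimate is Hölder's inequality. Away from $Z$, the slack is bounded below.

In (b), positivity and Taylor's formula give $|\delta'|\le C\delta^{1/2}$. Thus $|\delta^{(i)}|\le C\delta^{1-i/2}$ for every $i$. A derivative in $r$ therefore costs a factor $\delta^{-1}$, whereas a derivative in $t$ costs at most $\delta^{-1/2}$. The chain rule yields (6). □

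Fix a neighborhood $T_0$ of $Z$ on which $\delta_\pm<r_0$ for $b$ near $b_c$. With $s=r/\delta_\pm$, define

$$
f_b=\mp\frac{12\,a_\pm}{\theta_\pm^2\delta_\pm^2}\;s(1-s)\,(\nabla r)^\perp\quad\text{at }X_\pm(t,r),\qquad t\in T_0,\ \ 0\le s\le1, \tag{7}
$$

and $f_b=0$ elsewhere. To leading order this field is parallel to the wall. From (4), (5) and $\int_0^1s^2(1-s)^2ds=1/30$ we obtain

$$
\|f_b\|^2\sim I(b). \tag{8}
$$

## 3. Lower Bound for Feasible Controls

If $K$ is unbounded, the constraint does not bound the velocity. We must therefore rule out that convection sustains the wall layers at a lower price. The starting point is that the stream function remains bounded.

**Lemma 3.1:** *Every feasible pair satisfies $\|y\|_{\mathbf H^1}\le C(1+\|u\|)^{2/3}$.*

*Proof:* Since $K\ne\mathbb R^2$, the function $H$ is finite in some direction. Every point of $\Omega$ lies on a chord with that direction. Applying (2) to the two parts of the chord gives $|\psi|\le C$. For $\hat y=(\nabla\Psi)^\perp$ and $z=y-\hat y$ it follows that

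$$
\|z\|^2=-\big(\psi-\Psi,\Delta(\psi-\Psi)\big)\le C\|\nabla z\|.
$$

We test the state equation with $z$ and use $((y\cdot\nabla)z,z)=0$:

$$
\nu\|\nabla z\|^2=(u+\nu\Delta\hat y,z)-((y\cdot\nabla)\hat y,z)\le C(1+\|u\|)\|\nabla z\|^{1/2}+C\|\nabla z\|.
$$

This proves the claim. □

**Theorem 3.2:** *Under Assumption 2.1, all feasible pairs of $(\mathcal P_b)$ satisfy*

$$
(1+o(1))\|u\|^2\ \ge\ (1-o(1))\,\nu^2I(b)+\|u-\nu f_b\|^2, \tag{9}
$$

*where $o(1)$ does not depend on the pair. In particular, there is no feasible pair for $b\le b_c$.*

*Proof:* Fix $\eta\in(0,1)$. There is a function $P\in C^\infty[0,\infty)$, supported in some interval $[0,R]$, with

$$
P(0)=P'(0)=0,\quad P''(0)=1,\quad P'''\ge-2-\eta,\quad \|P'-s(1-s)_+\|_{L^2(0,\infty)}\le\eta. \tag{10}
$$

Indeed, the primitive of $s(1-s)_+$ is constant for $s\ge1$. Its third derivative is $-2$ on $(0,1)$ plus a positive point mass at $1$. It suffices to cut this primitive off on a large scale and to smooth it near $s=1$.

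Let $0\le\chi(t)\le1$ be a smooth cutoff in $T_0$, equal to $1$ near $Z$, such that $(R+1)\delta_\pm<r_0$ near its support. We set

$$
\varphi_\pm=\frac{12\,\chi\,a_\pm}{\theta_\pm^2\,\delta_\pm}\,P(r/\delta_\pm),\qquad \varphi=\varphi_--\varphi_+\in H_0^2(\Omega),\qquad v=(\nabla\varphi)^\perp .
$$

By Lemma 2.2,

$$
\|v-f_b\|^2\le C\eta^2I+C_\eta I^{5/6}, \tag{11}
$$

with $C$ independent of $\eta$. Testing the state equation with $v$ gives

$$
(u,v)=\nu(\Delta\psi,\Delta\varphi)-\int_\Omega(y\otimes y):\nabla v\,dx. \tag{12}
$$

The constraint enters through the functions

$$
w_\pm(t,r)=bH(e)-e\cdot\nabla\psi(X_\pm(t,r))\ge0,\qquad E_\pm(t,r)=\int_0^rw_\pm(t,r')\,dr'.
$$

The integral of $bH(e)-e\cdot\nabla\psi$ over the whole chord equals $\sigma$. Hence

$$
w_\pm(t,0)=a_\pm,\qquad 0\le E_\pm\le\sigma,\qquad E_-(t,r_0)+E_+(t,r_0)\le\sigma. \tag{13}
$$

Moreover, $\psi=\Psi(x_\pm)\mp bH(e)r\pm E_\pm$ on the image of $X_\pm$, and the first two terms have bounded derivatives.

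Consider first the viscous term in (12). We have $|\Delta\varphi_\pm|\le C_\eta\delta^{-3}$ on a layer of thickness $R\delta$, so

$$
(\Delta\psi,\Delta\varphi)=-\sum_\pm(\Delta E_\pm,\Delta\varphi_\pm)+O(I^{5/6}).
$$

On the wall, $E_\pm=0$, $\partial_nE_\pm=a/\theta$ and $\Delta\varphi_\pm=\theta^{-2}\partial_r^2\varphi_\pm$. By (6), $\Delta^2\varphi_\pm=\theta^{-4}\partial_r^4\varphi_\pm+O(\delta^{-9/2})$. Green's formula, (5), (13) and one integration by parts in $r$ yield

$$
\begin{aligned}
-(\Delta E_\pm,\Delta\varphi_\pm)&=\int_\Gamma\partial_nE_\pm\,\Delta\varphi_\pm-(E_\pm,\Delta^2\varphi_\pm)\\
&=\int_T\frac{|x_\pm'|}{\theta^3}\Big[a\,\partial_r^2\varphi_\pm(t,0)+\int_0^{r_0}w_\pm\,\partial_r^3\varphi_\pm\,dr\Big]dt+O\Big(\int_T\sigma^{-5/2}dt\Big)\\
&\ge12\int_T\chi A\Big[(a\delta)^{-3}-(2+\eta)(a\delta)^{-4}E_\pm(t,r_0)\Big]dt-C_\eta I^{5/6}.
\end{aligned}
$$

The last step uses (10) and $w_\pm\ge0$. By (4), the coefficient of $E_\pm(t,r_0)$ is the same on both walls. We may therefore add the two inequalities and apply (13):

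$$
(\Delta\psi,\Delta\varphi)\ge12\Big(\frac3{10}\Big)^4\Big(\frac{10}3-2-\eta\Big)\int_T\frac{\chi B}{\sigma^3}\,dt-C_\eta I^{5/6}\ge(1-\eta)I-C_\eta I^{5/6}. \tag{14}
$$

We turn to the convective term. On each wall choose a weight $\omega=\tilde\chi(t)\,\delta^{-3}\zeta(r/\delta)\ge0$. Here $\tilde\chi$ and $\zeta$ are smooth cutoffs such that $\omega=\delta^{-3}$ on $\operatorname{supp}\varphi_\pm$, and $r\le(R+1)\delta<r_0$ on $\operatorname{supp}\omega$. Then

$$
|y|^2|\nabla v|\le C_\eta\,\omega\,(1+|\nabla E|^2),\qquad \int\omega\,dx\le C_\eta I^{5/6}.
$$

Since $E$ vanishes on the wall and $0\le E\le C\delta$,

$$
\int\omega|\nabla E|^2dx=-\int\omega E\,\Delta E\,dx+\frac12\int E^2\Delta\omega\,dx\le C_\eta I^{1/2}\big(1+\|y\|_{\mathbf H^1}\big)+C_\eta\int_T\sigma^{-2}dt .
$$

By Lemma 3.1, the convective term is thus bounded by $C_\eta(I+\|u\|^2)^{5/6}$. Together with (11), (12) and (14), this gives

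$$
(u,f_b)\ge\nu I-\big(C\eta+o(1)\big)\big(I+\|u\|^2\big).
$$

As $\eta$ is arbitrary, the term $C\eta$ can be absorbed in $o(1)$. Inequality (9) now follows from (8) and the identity

$$
\|u\|^2=\|u-\nu f_b\|^2+2\nu(u,f_b)-\nu^2\|f_b\|^2 .
$$

A pair feasible for some $b\le b_c$ would be feasible for all $b>b_c$. This contradicts (9), because $I(b)\to\infty$. □

**Remark 3.3:** *Theorem 3.2 applies in particular to controls supported in a subdomain. The constructions of the next section use controls on all of $\Omega$.*

## 4. Asymptotics of the Optimal Control Problem

In this section, we show that (9) is sharp. The admissible flows consist of a smooth core, which violates the boundary conditions, and two layers that restore them.

### 4.1. Wall layers

Let

$$
W(s)=(1-s)_+^3(1+s),\qquad \Pi(s)=\frac{10}3\int_s^\infty W .
$$

On $[0,1]$, the function $1-W=2s-2s^3+s^4$ is Pohlhausen's profile, $W$ decreases from $1$ to $0$, and $W''=12s(1-s)$. Furthermore, $\Pi\in C^3[0,\infty)$, $\Pi(0)=1$ and $0\le\Pi\le\frac{10}3W$.

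**Lemma 4.1:** *Let Assumption 2.1 hold. For $t$ near $Z$, let $\Phi=\Phi_b$ be smooth on the images of $X_\pm$, with derivatives bounded uniformly in $b$ and with $\nabla\Phi\in bK'$. Put*

$$
D_\pm=\pm(\Phi-\Psi)(x_\pm),\qquad\tilde a_\pm=e\cdot\nabla(\Phi-\Psi)(x_\pm),\qquad\tilde\delta_\pm=\frac{10D_\pm}{3\tilde a_\pm}.
$$

*Suppose that*

$$
\frac{D_\pm}{\beta_\pm\sigma}\to1,\qquad\frac{\tilde a_\pm}{a_\pm}\to1\qquad\text{as }\operatorname{dist}(t,Z)+(b-b_c)\to0. \tag{15}
$$

*Then there is an open neighborhood $T_1$ of $Z$ such that, on $X_\pm(T_1\times[0,r_0])$, the function*

$$
\psi_{\rm loc}=\Phi\mp D_\pm\,\Pi(r/\tilde\delta_\pm)
$$

*has the following properties.*

*(a) It agrees with $\Psi$ to first order on $\Gamma$, and it equals $\Phi$ for $r\ge r_0/2$.*

*(b) $\nabla\psi_{\rm loc}\in bK'$ and $|\nabla\psi_{\rm loc}|\le C$.*

*(c) It is bounded in $C^3$ wherever $r$ or $\operatorname{dist}(t,Z)$ is bounded below.*

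*(d) The field $Y=(\nabla\psi_{\rm loc})^\perp$ satisfies $\int|-\nu\Delta Y+(Y\cdot\nabla)Y|^2dx\sim\nu^2I(b)$, the integral being taken over both images.*

*Proof:* By (15), $\tilde\delta$ is positive and comparable to $\sigma$ near $Z$. It is as small as we wish if $T_1$ is small and $b$ is close to $b_c$. At $r=0$ we have $\psi_{\rm loc}=\Psi$ and

$$
\partial_r\psi_{\rm loc}=\mp e\cdot\nabla\Phi\pm\tilde a=\partial_r\Psi .
$$

This proves (a). At a point considered in (c), either $\psi_{\rm loc}=\Phi$ or $\tilde\delta$ is bounded below, so (c) holds too.

Put $s=r/\tilde\delta$. Since $|D'|+|\tilde\delta'|\le C\tilde\delta^{1/2}$ and $\Pi+|\Pi'|\le CW$, we can write for $s<1$

$$
\nabla\psi_{\rm loc}=(1-W(s))\nabla\Phi+W(s)\,\xi,\qquad \xi=\nabla\Phi\pm\tilde a\nabla r+O(\tilde\delta^{1/2}).
$$

At $r=0$, (a) gives $\xi=\nabla\Psi(x_\pm)$. Hence $\xi=\nabla\Psi(x_\pm)+O(\tilde\delta^{1/2})$ throughout the layer. By Assumption 2.1(iii), $\xi\in b_cK'$ when $\tilde\delta$ is small, and (b) follows by convexity.

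Outside the layers, the integrand in (d) is bounded. Inside them, (6) gives

$$
|\Delta Y|=\tilde a\,\theta^{-3}\tilde\delta^{-2}\,W''(s)+O(\tilde\delta^{-3/2}),\qquad|(Y\cdot\nabla)Y|\le C\tilde\delta^{-1}.
$$

Since $\int_0^1(W'')^2=24/5$, the integral in (d) equals

$$
\frac{24}5\nu^2\sum_\pm\int_{T_1}\frac{\tilde a_\pm^2\,|x_\pm'|}{\theta_\pm^5\,\tilde\delta_\pm^3}\,dt+O(I^{5/6}).
$$

We conclude by (15), (4) and Lemma 2.2(a). □

### 4.2. A bound on one component

No nondegeneracy is needed in the following result. The set $Z$ may be a point, an interval or any other compact set.

**Theorem 4.2:** *Let $K=\{y_1\le1\}$, and let Assumption 2.1 hold with $x_\pm(t)=(t,h_\pm(t))$, $h_-<h_+$. Suppose that*

$$
\Psi(x')-\Psi(x)<b_c|x'-x| \tag{16}
$$

*for every vertical chord with lower end $x$ and upper end $x'$, except for the chords of the family with $t\in Z$. Then $(\mathcal P_b)$ is feasible if and only if $b>b_c$, and*

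$$
\mathcal V(b)\sim\frac{\alpha\nu^2}2\,I(b).
$$

*Moreover, there is an $M$ such that the same conclusions hold for every closed convex $K$ with*

$$
\{y_1\le1,\ |y|\le M\}\subset K\subset\{y_1\le1\}.
$$

*Proof:* The lower bound is Theorem 3.2. For the upper bound, take

$$
\Phi=bx_2+F(x_1),\qquad F=\Psi(x_-)-bh_--\beta_-\sigma .
$$

Then $\partial_2\Phi=b$, $D_\pm=\beta_\pm\sigma$ and $\tilde a_\pm=a_\pm$, so Lemma 4.1 applies. For $T'\subset T$, let $\Omega(T')$ be the union of the chords of the family with $t\in T'$. We extend $\psi_{\rm loc}$ by $\Phi$ to $\Omega(T_1)$, and we fix an open set $T_2$ with $Z\subset T_2\Subset T_1$.

Next we construct a function $\psi_0\in\Psi+C_c^\infty(\Omega)$, independent of $b$, with $\partial_2\psi_0\le b_c$ outside $\Omega(T_2)$. Consider one vertical line. If it contains a chord of the family with $t\in Z$, we disregard that chord, since a neighborhood of it in $\Omega$ lies in $\Omega(T_2)$.

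On $\Gamma$ we have $\partial_2\Psi=g_1<b_c$. The points of the line at which $\partial_2\Psi\ge b_c$ therefore form a compact subset of finitely many chords. On each of these, (16) allows us to add to $\Psi$ a smooth function of $x_2$, compactly supported in the chord, so that the vertical derivative becomes less than $b_c$. By continuity and compactness, the same corrections work in a narrow vertical strip around the line, outside $\Omega(T_2)$. A partition of unity in $x_1$ commutes with $\partial_2$ and yields $\psi_0$.

Let $\chi\in C_c^\infty(T_1)$ with $0\le\chi\le1$ and $\chi=1$ on $T_2$. We set

$$
\psi=\chi(x_1)\,\psi_{\rm loc}+(1-\chi(x_1))\,\psi_0\quad\text{in }\Omega(T_1),\qquad\psi=\psi_0\quad\text{elsewhere}.
$$

This function is admissible, and $|\nabla\psi|\le Mb_c$ for some $M$ independent of $b$. Outside $\Omega(T_2)$ it is bounded in $C^3$. The tracking term is thus bounded, and Lemma 4.1(d) gives the upper bound.

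The same $\psi$ is admissible for every $K$ in the last assertion. For these sets the lower bound is inherited from the half-plane. □

### 4.3. Speed limits and vertices of boxes

Let now $K$ be bounded. For $x,x'\in\bar\Omega$, let $d(x,x')$ be the infimum of $\int H(\dot\gamma)$ over Lipschitz paths $\gamma$ in $\bar\Omega$ from $x$ to $x'$. This distance need not be symmetric. It is comparable to $|x-x'|$ and satisfies $d(x,x')\ge H(x'-x)$, with equality if $[x,x']\subset\bar\Omega$.

**Assumption 4.3:** The set $K$ is bounded, and there is a $b_c>0$ with $g(\Gamma)\subset\operatorname{int}(b_cK)$ such that the following conditions hold.

(i) $\Psi(x')-\Psi(x)\le b_c\,d(x,x')$ for all distinct $x,x'\in\Gamma$, with equality for exactly one ordered pair $(x,x')=(x_-^0,x_+^0)$.

(ii) This pair is joined by a chord transversal to $\Gamma$ at both ends, and $H$ is smooth near its unit direction $e_0$.

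(iii) Let $\gamma_\pm(s)$ parametrize $\Gamma$ near $x^0_\pm$, with $(\gamma_\pm(s)-x_\pm^0)\cdot e_0^\perp=s$. The quadratic Taylor polynomial $q$ at the origin of
$$
S(s_-,s_+)=b_cH\big(\gamma_+(s_+)-\gamma_-(s_-)\big)-\Psi(\gamma_+(s_+))+\Psi(\gamma_-(s_-))
$$
is positive definite.

By (i) and (ii), $S$ has the local minimum $S(0,0)=0$, so $q$ is a quadratic form. We put

$$
m(\tau)=q(1,\tau),\qquad C_\pm=\frac{\big(b_cH(e_0)-e_0\cdot\nabla\Psi(x_\pm^0)\big)^5}{|e_0\cdot n(x_\pm^0)|^6},\qquad\varepsilon=(b-b_c)\,H(x_+^0-x_-^0).
$$

**Theorem 4.4:** *Under Assumption 4.3, $(\mathcal P_b)$ is feasible if and only if $b>b_c$, and*

$$
\mathcal V(b)\sim\frac{\alpha\nu^2}2\cdot\frac{243\pi}{5000}\cdot\max_{\tau>0}N(\tau)\cdot\varepsilon^{-5/2},\qquad N(\tau)=\frac{\big(C_-^{1/4}+(\tau C_+)^{1/4}\big)^4}{\sqrt{m(\tau)}}. \tag{17}
$$

*Proof:* For each $\tau>0$, the chords from $x_-(t)=\gamma_-(t)$ to $x_+(t)=\gamma_+(\tau t)$, with $|t|$ small, satisfy Assumption 2.1 with $Z=\{0\}$. At $t=0$ and $b=b_c$ we have $A_-=C_-$ and $A_+=\tau C_+$. Moreover,

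$$
\sigma=\varepsilon+m(\tau)t^2+O(\varepsilon|t|+|t|^3).
$$

Since $\int_{\mathbb R}(1+t^2)^{-3}dt=3\pi/8$, it follows that

$$
I(b)\sim\frac{243\pi}{5000}\,N(\tau)\,\varepsilon^{-5/2}. \tag{18}
$$

Let $\beta_\pm^0$ be the values of $\beta_\pm$ at $t=0$, $b=b_c$. Then

$$
\tau\,(\log N)'=\beta_+^0-\frac{\tau m'(\tau)}{2m(\tau)} .
$$

As $\tau\to0$, $\beta^0_+$ has order $\tau^{1/4}$ and the fraction is $O(\tau)$. As $\tau\to\infty$, $1-\beta_+^0$ has order $\tau^{-1/4}$ and the fraction is $1+O(1/\tau)$. Hence $N$ attains its maximum. We fix a maximizer $\tau$, for which

$$
\tfrac12\tau m'(\tau)=\beta_+^0\,m(\tau). \tag{19}
$$

Theorem 3.2 and (18) give the lower bound in (17). We prove the upper bound in three steps.

*Step 1: The core.* If $\tau\ne1$, let $z=x_-^0+(x_+^0-x_-^0)/(1-\tau)$. This point lies on the line of the critical chord, outside the closed chord. Up to an additive constant, define

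$$
\Phi_c(x)=\begin{cases}b_cH(x-z),&\tau>1,\\ b_c\nabla H(e_0)\cdot x,&\tau=1,\\ -b_cH(z-x),&\tau<1.\end{cases}
$$

This function is smooth near the closed chord, and

$$
\Phi_c(x')-\Phi_c(x)\le b_cH(x'-x)\qquad\text{for all }x,x'\in\mathbb R^2. \tag{20}
$$

Equality holds for $x=\gamma_-(s_-)$ and $x'=\gamma_+(s_+)$ when these points lie on a line through $z$, or on a line parallel to $e_0$ if $\tau=1$. Such pairs form a smooth curve $s_+=\tau s_-+O(s_-^2)$.

Let $D^c_\pm=\pm(\Phi_c-\Psi)\circ\gamma_\pm$, and choose the constant so that $D_-^c(0)=0$. Then also $D_+^c(0)=0$. By (20), the function $S-D_-^c(s_-)-D_+^c(s_+)$ is nonnegative. It vanishes on the above curve, and therefore so does its gradient. On that curve,

$$
(D_+^c)'(s_+)=\partial_{s_+}S=m'(\tau)s_-+O(s_-^2),\qquad D_-^c(s_-)=S-D_+^c(s_+).
$$

With (19), we conclude that

$$
D_+^c(\tau t)=\beta_+^0m(\tau)t^2+O(|t|^3),\qquad D_-^c(t)=\beta_-^0m(\tau)t^2+O(|t|^3).
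$$

Now let $\Phi=(b/b_c)\Phi_c+\text{const}$, with the constant chosen so that $D_-(0)=\beta_-^0\varepsilon$. Since $D_-(0)+D_+(0)=\varepsilon$, we get

$$
D_\pm(t)=\beta_\pm^0\big(\varepsilon+m(\tau)t^2\big)+O(\varepsilon|t|+|t|^3),\qquad\tilde a_\pm=a_\pm+O(|t|).
$$

Thus (15) holds, and Lemma 4.1 provides $\psi_{\rm loc}$.

*Step 2: Extension to $\Omega$.* Let $\Gamma_\rho=\{x\in\bar\Omega:\operatorname{dist}(x,\Gamma)\le\rho\}$, and let $\chi\in C_c^\infty(T_1)$ equal $1$ near $0$. On a thin collar $\Gamma_{\rho_1}$ we define

$$
\tilde\psi=\Psi+\chi(t)(\psi_{\rm loc}-\Psi),
$$

with $\tilde\psi=\Psi$ outside the two coordinate patches. Where $\chi=1$ locally, $\nabla\tilde\psi\in bK'$. Elsewhere $\tilde\psi$ is uniformly bounded in $C^2$, and its gradient on $\Gamma$ lies in a compact subset of $\operatorname{int}(b_cK')$. We can therefore fix $\rho_1$, independently of $b$, so that $\nabla\tilde\psi\in bK'$ on $\Gamma_{\rho_1}$.

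We claim that, for some $\rho\le\rho_1/2$ independent of $b$,

$$
\tilde\psi(x')-\tilde\psi(x)\le b\,d(x,x')\qquad\text{for all }x,x'\in\Gamma_\rho. \tag{21}
$$

If $d(x,x')$ is less than a small constant determined by $\rho_1$, nearly minimizing paths stay in $\Gamma_{\rho_1}$, and (21) follows by integration. If $x$ and $x'$ lie in fixed small neighborhoods of $x_-^0$ and $x_+^0$, respectively, then $\tilde\psi(x)\ge\Phi(x)$ and $\tilde\psi(x')\le\Phi(x')$, and (21) follows from (20). As $\rho\to0$, the remaining pairs approach a compact set of boundary pairs on which the inequality in Assumption 4.3(i) is strict. Since $|\tilde\psi-\Psi|\le C\rho$ on $\Gamma_\rho$, they satisfy (21) for small $\rho$.

By (21), the extension

$$
\psi^\sharp(x)=\inf_{x'\in\Gamma_\rho}\big(\tilde\psi(x')+b\,d(x',x)\big)
$$

equals $\tilde\psi$ on $\Gamma_\rho$. It satisfies (2), so $\nabla\psi^\sharp\in bK'$ almost everywhere in $\Omega$.

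*Step 3: Smoothing.* Let $\psi_\ell^\sharp$ be the convolution of $\psi^\sharp$ with an even nonnegative mollifier of radius $\ell=\varepsilon^{3/5}$. By convexity, $\nabla\psi_\ell^\sharp\in bK'$ outside $\Gamma_\ell$. Take a fixed smooth cutoff $0\le\zeta\le1$, equal to $1$ on $\Gamma_{\rho/3}$ and to $0$ outside $\Gamma_{2\rho/3}$, and set

$$
\psi=\zeta\tilde\psi+(1-\zeta)\psi_\ell^\sharp .
$$

Near the support of $\nabla\zeta$, the function $\psi^\sharp=\tilde\psi$ is bounded in $C^2$ by Lemma 4.1(c). Hence $|\tilde\psi-\psi_\ell^\sharp|\le C\ell^2$ there. Consequently, $\psi$ is admissible for the bound $b+C\varepsilon^{6/5}$.

Outside $\Gamma_{\rho/3}$, the derivatives of $\psi$ up to order three are $O(\ell^{-2})$. This region contributes $O(\varepsilon^{-12/5})=o(\varepsilon^{-5/2})$ to the cost. By Lemma 4.1,

$$
\mathcal V(b+C\varepsilon^{6/5})\le(1+o(1))\frac{\alpha\nu^2}2I(b).
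$$

In view of (18), the shift by $C\varepsilon^{6/5}=o(\varepsilon)$ does not affect the leading term. □

### 4.4. Controls, states and multipliers

Let $(Y_b,u_b)$ denote the feasible pair for $(\mathcal P_b)$ constructed in the proof of Theorem 4.2 or Theorem 4.4. In the latter case, $f_b$ refers to the maximizing $\tau$.

The optimality system of [2] consists of the state equation and the following conditions. The adjoint state $\lambda=\alpha u$ is solenoidal with vanishing normal trace, and a vector measure $\mu$ on $\Omega$ satisfies

$$
\big(\lambda,-\nu\Delta z+(y\cdot\nabla)z+(z\cdot\nabla)y\big)=(z_d-y,z)-\langle\mu,z\rangle,\qquad\langle\mu,\bar y-y\rangle\le0. \tag{22}
$$

Here $z\in\mathbf H^2\cap\mathbf H_0^1$ is any solenoidal field, and $\bar y:\bar\Omega\to bK$ is any continuous field equal to $g$ on $\Gamma$.

**Theorem 4.5:** *Under the hypotheses of Theorem 4.2 or Theorem 4.4, let $(y,u)$ be feasible pairs for $(\mathcal P_b)$ with $J(y,u)\sim\mathcal V(b)$.*

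*(a) We have $\|u-\nu f_b\|=o(\|u\|)$.*

*(b) If $K$ is bounded, then $\|y-Y_b\|_{\mathbf H^2}=o(\|Y_b\|_{\mathbf H^2})$.*

*(c) If $K$ is bounded, $\mathcal V(b)\sim c\,(b-b_c)^{-\kappa}$ for some $c,\kappa>0$, and the pairs satisfy the optimality system, then*

$$
\langle\mu,y\rangle\sim\frac{\kappa\,b_c\,\mathcal V(b)}{b-b_c}.
$$

*In that case the total variation of $\mu$ has exact order $(b-b_c)^{-\kappa-1}$.*

*Proof:* We have $\|u\|^2\le(1+o(1))\nu^2I$. By (9), $\|u\|^2\sim\nu^2I$ and (a) holds. This applies to $u_b$ as well, so $\|u-u_b\|=o(I^{1/2})$.

If $K$ is bounded, Lemma 3.1 shows that the convective terms of $y$ and $Y_b$ are $O(I^{1/3})$ in $\mathbf L^2$. The $\mathbf H^2$ estimate for the Stokes system [11] then gives $\|y-Y_b\|_{\mathbf H^2}=o(I^{1/2})$. Since $\|\Delta Y_b\|^2\sim I$, this proves (b).

For (c), note that $y$ takes values in $\operatorname{int}(bK)$ near $\Gamma$. Hence $\mu$ vanishes there, and the boundary values of $\bar y$ in (22) are irrelevant. Fix $\eta\in(-1,1)$, and put

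$$
b'=b+\eta(b-b_c),\qquad z=Y_{b'}-y .
$$

The choice $\bar y=(b/b')Y_{b'}$ yields $\langle\mu,z\rangle\le\frac{b'-b}b\langle\mu,y\rangle$. On the other hand, (22) and the two state equations give

$$
\langle\mu,z\rangle=\alpha\big(u,\;u-u_{b'}+(z\cdot\nabla)z\big)+O(1)\ge\alpha\|u\|\big(\|u\|-\|u_{b'}\|\big)-O(I^{5/6}).
$$

Since $\alpha\|u\|^2\sim2\mathcal V(b)$ and $\|u_{b'}\|/\|u\|\to(1+\eta)^{-\kappa/2}$, we obtain

$$
\eta\,\frac{(b-b_c)\langle\mu,y\rangle}{b\,\mathcal V(b)}\ge2\big(1-(1+\eta)^{-\kappa/2}\big)-o(1).
$$

We divide by $\eta$ and let $\eta\to0$ from both sides. This shows that the quotient on the left tends to $\kappa$.

Finally, $\langle\mu,y\rangle\le C\|\mu\|_{\mathbf M(\Omega)}$ because $K$ is bounded. The reverse estimate follows from (22) by letting $\bar y$ take values in a fixed disk about $0$ contained in $b_cK$. □

## 5. Examples

**Example 1:** In Theorem 4.2, let the two walls of the throat be no-slip walls, and let $Q>0$ be the flux between them. Then

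$$
a_\pm=b,\qquad A_\pm=b^5(1+h_\pm'^2)^3,\qquad\sigma=bh-Q .
$$

Since $h_-'=h_+'$ on $Z$, we obtain (1). Put $h_0=\min h$ and $\varepsilon=h_0(b-b_c)$. If the minimum is attained exactly along a straight horizontal section of length $L$, then

$$
\mathcal V(b)\sim\frac{\alpha\nu^2}2\Big(\frac65\Big)^4b_c^5\,L\,\varepsilon^{-3}.
$$

Along this section, each layer has thickness $\delta=5\varepsilon/(3b)$, and the optimal force is asymptotic to $12\nu b\,\delta^{-2}s(1-s)$ in the direction of the flow.

If instead the minimum is attained at one point, with horizontal tangents and $h''>0$, then

$$
\mathcal V(b)\sim\frac{\alpha\nu^2}2\Big(\frac65\Big)^4\frac{3\pi}8\,b_c^5\,\sqrt{\frac2{b_ch''}}\;\varepsilon^{-5/2}. \tag{23}
$$

**Example 2:** Consider the throat of (23) with the speed limit $|y|\le b$, and suppose that Assumption 4.3 holds for the same chord. With $k_\pm=\pm h_\pm''$ at the throat,

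$$
N(\tau)=b_c^5\sqrt{\frac2{b_c}}\;\frac{(1+\tau^{1/4})^4}{\sqrt{k_-+k_+\tau^2+(\tau-1)^2/h_0}} .
$$

The value $\tau=1$ reproduces (23). By (19), it is stationary only if $k_-=k_+$. Thus the constraints $|y|\le b$ and $y_1\le b$ have the same threshold and the same exponent, but the speed limit has a strictly larger constant whenever the two curvatures differ.

**Example 3:** Let $K$ be a box, and let Assumption 4.3 hold with a chord that is not parallel to an axis. Then $H$ is linear near $e_0$, and the core velocity is a vertex of $bK$. The form $q$ splits as $m_-s_-^2+m_+s_+^2$. Hölder's inequality with exponents $8$ and $8/7$ gives

$$
\max_{\tau>0}N(\tau)=\bigg[\Big(\frac{C_-}{\sqrt{m_-}}\Big)^{2/7}+\Big(\frac{C_+}{\sqrt{m_+}}\Big)^{2/7}\bigg]^{7/2}.
$$

**Remark 5.1:** *Replace the constraint $y_1\le b$ by the penalty $\frac\gamma2\|\max(0,y_1-b)\|^2$, as in [2], and let $\mathcal V_\gamma(b)$ be the resulting value. Suppose that $\mathcal V(b)\sim c\,(b-b_c)^{-\kappa}$ in Theorem 4.2. Using the pair $(Y_{b'},u_{b'})$ with $b'=b_c+\gamma^{-1/(\kappa+2)}$, we find $\mathcal V_\gamma(b)\le C\gamma^{\kappa/(\kappa+2)}$ for large $\gamma$ and all $b\ge b_c$. In a straight throat, $\gamma$ must therefore be at least of order $(b-b_c)^{-5}$ before the regularized problem captures a fixed fraction of the true cost.*

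The step channel computed in [2] has corners and a do-nothing outflow condition, so it lies outside the setting of Sect. 2. The straight throat of Example 1 is its counterpart with a smooth boundary and Dirichlet data.
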